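# An Exact, Linear-Size Finite Axiomatization of Qiana with Unboundedly Many Quoted Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiana is a first-order formalism, due to Coumes, Paris, Schwarzentruber and Suchanek, in which one can quantify over contexts and formulas. Their main theorem states that its axiom schemas can be replaced by quadratically many axioms without changing satisfiability, provided that the supply of quoted variables is finite. We fix three details in the reading of the schemas and prove a stronger result for every finite base signature. There is a finite axiomatization of linear size that has the *same models* as Qiana, finite models included, once its auxiliary predicates are forgotten. The supply of quoted variables may be infinite; models are then compared on any chosen finite set of these variables. If only equality-free consequences have to be preserved, a single auxiliary unary predicate is enough. We also show that linear size is optimal, that an auxiliary symbol is necessary, and that auxiliary unary predicates cannot give the same models.

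## 1 Introduction

McCarthy (1993) writes $\mathit{ist}(c,\varphi)$ for the statement that $\varphi$ holds in the context $c$. Qiana (Coumes et al. 2024, 2025) makes this a first-order formula by representing $\varphi$ as a term, built from underlined copies of the symbols of $\varphi$. Take one fact from the running example of those papers:

> Romeo believes that Juliet is not alive: $\quad\mathit{ist}(\mathit{believes}(\mathit{Romeo}),\ \underline\neg\,\underline{\mathit{alive}}(\underline{\mathit{Juliet}}))$.

It does not follow that Juliet is not alive. With one quoted variable, Qiana has a model with 16 elements that shows this (Example 1). We would like a model finder to be able to produce such a model, just as a theorem prover produces proofs.

Both kinds of tools take finitely many axioms, while Qiana has infinitely many. The main theorem of Coumes et al. (2025, Theorem 1) therefore offers a finite replacement. That replacement has no finite model at all (Proposition 2). It also requires the number of quoted variables to be fixed in advance, and it has quadratically many axioms. This suggests four desiderata for a finite axiomatization:

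1. **Same Models:** up to auxiliary symbols, it has exactly the models of Qiana.
2. **Unbounded Variables:** it can account for an infinite supply of quoted variables.
3. **Linear Size:** its length is proportional to that of the signature.
4. **Small Vocabulary:** it uses as few auxiliary symbols as possible.

The main obstacle to Desideratum 1 is substitution. The schemas of Qiana substitute into quotations as pieces of syntax, whereas a first-order axiom sees only their values. In a finite model, infinitely many quotations share a value. Earlier constructions avoid the problem by working in an infinite domain that contains a faithful copy of the syntax.

We show that no such copy is needed. The truth axioms already force quotations with the same value to have substitution instances with the same truth value (Lemma 1). Substitution can thus be treated as a many-valued relation on the given domain.

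Our results concern the schemas as read in Section 4.2. They assume a finite base signature and a finite set of quoted variables that the user's theory may mention. The total supply of quoted variables may be larger, namely countably infinite.

- One explicit finite theory meets Desiderata 1–3 (Theorem 1).
- Desideratum 2 cannot be met by computing a large enough finite supply from the input (Theorem 2).
- A single auxiliary unary predicate suffices to preserve all equality-free consequences, still in linear size. It also suffices to preserve the models in which a quotable predicate denotes identity (Theorem 3).
- Linear size is optimal, an auxiliary symbol of positive arity is necessary, and unary predicates cannot meet Desideratum 1 in general (Theorem 4).

Section 2 reviews related work, and Sections 3 and 4 give the definitions. Section 5 builds models of Qiana and examines the original finite theory. Section 6 presents the new axiomatization, Section 7 reduces its vocabulary, and Section 8 gives the lower bounds. Section 9 contains further remarks, and Section 10 concludes. The longer proofs are in the appendices.

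## 2 Related Work

**Table 1.** Finite axiomatizations of Qiana and the four desiderata.

| | Same Models | Unbounded Variables | Size | Auxiliary symbols |
|---|---|---|---|---|
| General existence theorems | not guaranteed | yes | not stated | one binary predicate |
| Coumes et al. (2024, 2025) | no | no | quadratically many axioms | three predicates, two functions |
| Theorem 1 | yes | yes | linear | eleven predicates |
| Theorem 3 | if identity is quotable | yes | linear | one unary predicate |

The closest work is that of Coumes et al. (2024, 2025). We keep their plan of describing quotations, evaluation and substitution by auxiliary symbols. They use functions and an equality predicate for this purpose, and we use relations. Theorem 3 also borrows the term model from their Appendix B. For an infinite supply of variables, they propose to try larger and larger finite supplies.

Kleene (1952) and Craig and Vaught (1958) proved that a recursively enumerable theory in a finite signature has a finite conservative extension if it has no finite models. In the version of Craig and Vaught, every model of the theory expands to a model of the extension. Pakhomov and Visser (2019, Section 3) extend this to theories with finitely many finite models up to isomorphism. They also observe that in logic without identity, conservativity needs no assumption on finite models, while expandability of models still does.

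The mere existence of a finite theory with the equality-free consequences of Qiana therefore follows from known results. Desideratum 1 does not follow from them, because Qiana has infinitely many finite models (Proposition 1 and Appendix D). These results also use an auxiliary predicate of arity at least two, and Craig and Vaught showed that unary predicates do not suffice for all theories.

Finite presentations of schemas and compositional truth predicates have also been studied for their effect on the length of proofs (Burel 2008; Enayat, Łełyk and Wcisło 2019). Those works concern arithmetic, where all models are infinite. We do not study proof length.

Several of our tools are standard: Horn definitions of syntactic relations, Kuratowski pairs, the coding of several relations into one, and the semantics of cylindric set algebras (Henkin, Monk and Tarski 1971).

## 3 Notations

A theory is a set of sentences, and it is *coherent* if it has a model. As in Qiana, formulas contain no built-in identity unless we say so. Free variables in displayed axioms are universally quantified.

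A *reduct* of a structure forgets some symbols, and an *expansion* interprets additional symbols. Both keep the domain. We write $[\![t]\!]$ for the value of a term $t$.

The *size* of a finite theory is the number of nodes in the syntax trees of its sentences. For a finite signature $S$, we write $\|S\|$ for the sum of $1+\text{arity}$ over its function and predicate symbols.

## 4 Quotations and Qiana

The definitions in Sections 4.1 and 4.2 come from Coumes et al. (2025).

### 4.1 Quotation Sets

Fix a finite base signature $S_b$ with function symbols $F_b$ and predicate symbols $P_b$, including the binary predicate $\mathit{ist}$. Let $V=\{x_1,x_2,\dots\}$ be a nonempty set of quotable variables. It may be finite or countably infinite. The signature $S_V$ adds the following symbols to $S_b$:

- a unary truth predicate $\mathbb T$;
- a constant $\underline x$, called a *quoted variable*, for each $x\in V$;
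- function symbols $\underline f$ for $f\in F_b$ and $\underline p$ for $p\in P_b\cup\{\mathbb T\}$, with the arities of $f$ and $p$;
- binary function symbols $\underline\land,\underline\forall$ and unary function symbols $\underline\neg,\mathbb Q$.

We call $\underline f$, $\underline p$, $\underline\land$ and $\underline\neg$ the *constructors*. The term $s\mathbin{\underline\lor}t$ abbreviates $\underline\neg(\underline\neg s\mathbin{\underline\land}\underline\neg t)$.

**Definition 1.** The four *quotation sets* are generated by the grammar

$$
\begin{aligned}
\mathcal Q&::=\underline x\mid g(\mathcal Q,\dots,\mathcal Q)\mid\underline\forall(\underline x,\mathcal Q)\mid\mathbb Q(\mathcal Q)\\
\mathcal Q_v&::=\underline x\mid g(\mathcal Q_v,\dots,\mathcal Q_v)\mid\underline\forall(\underline x,\mathcal Q_v)\mid\mathbb Q(\mathcal Q_v)\mid\mathbb Q(y)\\
\underline{\mathcal T}&::=\underline x\mid\underline f(\underline{\mathcal T},\dots,\underline{\mathcal T})\mid\mathbb Q(\mathcal Q)\\
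\underline{\mathcal L}&::=\underline p(\underline{\mathcal T},\dots,\underline{\mathcal T})\mid\underline{\mathcal L}\mathbin{\underline\land}\underline{\mathcal L}\mid\underline\neg\,\underline{\mathcal L}\mid\underline\forall(\underline x,\underline{\mathcal L})
\end{aligned}
$$

**Range:** $x\in V$; $g$ a constructor; $y$ an ordinary variable, called a *parameter*.

We write $A[x/s]$ for the quoted substitution of $\mathbb Q(s)$ for $\underline x$ in $A$. It sends $\underline x$ to $\mathbb Q(s)$. It commutes with the constructors, and with $\underline\forall(\underline z,\cdot)$ for $z\neq x$. It leaves unchanged the other quoted variables and all terms $\underline\forall(\underline x,B)$ and $\mathbb Q(t)$.

A term is *evaluable* if it is built from terms $\mathbb Q(y)$ by the symbols $\underline f$, including the nullary ones. Unquoting is defined on evaluable terms by

$$\mu^{-1}(\mathbb Q(y))=y,\qquad \mu^{-1}(\underline f(t_1,\dots,t_n))=f(\mu^{-1}(t_1),\dots,\mu^{-1}(t_n)).$$

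### 4.2 The Axioms

The truth axioms are:

$$
\begin{aligned}
&\mathbb T(\underline p(t_1,\dots,t_n))\leftrightarrow p(\mu^{-1}(t_1),\dots,\mu^{-1}(t_n))&&\text{(A1)}\\
&\mathbb T(A\mathbin{\underline\land}B)\leftrightarrow(\mathbb T(A)\land\mathbb T(B))&&\text{(A2)}\\
&\mathbb T(\underline\neg A)\leftrightarrow\neg\mathbb T(A)&&\text{(A3)}\\
&\mathbb T(\underline\forall(\underline x,A))\leftrightarrow\forall y.\ \mathbb T(A[x/y])&&\text{(A4)}
\end{aligned}
$$

**Range:** $p\in P_b$; $t_i$ evaluable; $A,B\in\mathcal Q_v$; $x\in V$; $y$ fresh.

The axioms for contexts are:

$$
\begin{aligned}
&\mathit{ist}(c,s\mathbin{\underline\land}t)\to\mathit{ist}(c,s)&&\text{(A5)}\\
&\mathit{ist}(c,s\mathbin{\underline\land}t)\leftrightarrow\mathit{ist}(c,t\mathbin{\underline\land}s)&&\text{(A6)}\\
&\mathit{ist}(c,\underline\neg\,\underline\neg s)\leftrightarrow\mathit{ist}(c,s)&&\text{(A7)}\\
&\mathit{ist}(c,(r\mathbin{\underline\land}s)\mathbin{\underline\land}t)\leftrightarrow\mathit{ist}(c,r\mathbin{\underline\land}(s\mathbin{\underline\land}t))&&\text{(A8)}\\
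&\mathit{ist}(c,(r\mathbin{\underline\land}s)\mathbin{\underline\lor}t)\leftrightarrow\mathit{ist}(c,(r\mathbin{\underline\lor}t)\mathbin{\underline\land}(s\mathbin{\underline\lor}t))&&\text{(A9)}\\
&\mathit{ist}(c,s\mathbin{\underline\lor}t)\land\mathit{ist}(c,\underline\neg s)\to\mathit{ist}(c,t)&&\text{(A10)}\\
&\mathit{ist}(c,\underline\forall(\underline x,A))\to\forall y.\ \mathit{ist}(c,A[x/y])&&\text{(A11)}
\end{aligned}
$$

**Range:** $A\in\underline{\mathcal L}$; $x\in V$. The letters $c,r,s,t,y$ are ordinary variables.

We write $\mathrm{Ax}_V$ for A1–A11. The *Qiana closure* of a theory $H$ is $H\cup\mathrm{Ax}_V$.

**Remark 1.** We have fixed three details of the published definitions.

1. In A1, the predicate is a base predicate, and no quoted variable occurs outside $\mathbb Q$. The first condition is the published rule that truth is not quoted. Without the second, the instance $\forall x.\ (\mathbb T(\underline p(\underline x))\leftrightarrow p(x))$ would make $p$ constant. Instances that contain $\mathbb Q(A)$ with $A\in\mathcal Q$ follow from ours by instantiating a parameter.
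2. Substitution passes through $\underline\land$ and $\underline\neg$, as it does in the original finite axioms.
3. Parameters are arbitrary ordinary variables, and the quantifiers introduced in A4 and A11 do not capture them.

Section 9.1 shows that Theorem 1 also holds for several other readings.

### 4.3 Quotations with the Same Value

Let $M$ be an $S_V$-structure with domain $D$, and let $K$ be a quotation set. We write $K[D]$ for the set of formal expressions obtained from members of $K$ by replacing their parameters with elements of $D$. Each of these expressions has a value in $D$.

Thus $M$ satisfies A2–A4 exactly when these equivalences hold for all $A,B\in\mathcal Q_v[D]$. The following observation is the basis of our axiomatization.

**Lemma 1.** *Let $M$ satisfy A2–A4, and let $A,B\in\mathcal Q_v[D]$ have the same value. Then for all $x\in V$ and $d\in D$, $\mathbb T(A[x/d])$ holds if and only if $\mathbb T(B[x/d])$ holds.*

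*Proof.* Put $C(A,B)=\underline\forall(\underline x,\underline\neg(A\mathbin{\underline\land}\underline\neg B))$. By A2–A4, $\mathbb T(C(A,B))$ holds exactly when $\mathbb T(A[x/d])$ implies $\mathbb T(B[x/d])$ for every $d$. In particular, $\mathbb T(C(A,A))$ holds. Since $[\![A]\!]=[\![B]\!]$, the expressions $C(A,B)$ and $C(B,A)$ have the same value as $C(A,A)$. Hence $\mathbb T$ holds of both. ∎

The values of $A[x/d]$ and $B[x/d]$ may well differ. The lemma only concerns their truth.

## 5 Examples and Discussion

### 5.1 Models Built from Assignments

We first show that Qiana has many finite models. The idea is to let a quotation denote the table of its values under all assignments.

Let $\mathcal B$ be an $S_b$-structure whose domain $B$ contains two distinct elements $0$ and $1$. Assume that $\mathit{ist}^{\mathcal B}(b,b')$ holds exactly when $b'=1$. Fix an assignment $s_0\in B^V$.

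**Definition 2.** The domain $D$ of the *assignment model* is the set of all functions $d=(d^1,d^2):B^V\to B\times\{0,1\}$. Put $\rho(d)=d^1(s_0)$, and let $\widehat b$ be the constant function with value $(b,0)$. Write $[\cdots]$ for a truth value in $\{0,1\}$. For $f\in F_b$ and $p\in P_b$, set

$$
f(\bar d)=\widehat{f^{\mathcal B}(\rho\bar d)},\qquad p(\bar d)\iff p^{\mathcal B}(\rho\bar d),\qquad\mathbb Q(d)=\widehat{\rho(d)},\qquad\mathbb T(d)\iff d^2(s_0)=1,
$$

$$
\begin{aligned}
\underline x(s)&=(s(x),\,0),\\
\underline f(\bar d)(s)&=(f^{\mathcal B}(\bar d^{\,1}(s)),\,0),\\
\underline p(\bar d)(s)&=(0,\,[p^{\mathcal B}(\bar d^{\,1}(s))]),\\
(d\mathbin{\underline\land}e)(s)&=([d^1(s)=e^1(s)=1],\ d^2(s)\,e^2(s)),\\
(\underline\neg d)(s)&=([d^1(s)\neq1],\ 1-d^2(s)),\\
\underline\forall(\underline x,d)(s)&=([\exists b.\ d^1(s[x\mapsto b])=1],\ [\forall b.\ d^2(s[x\mapsto b])=1]).
\end{aligned}
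$$

Different quoted variables have different values, so the last line is unambiguous. Finally, let $\underline{\mathbb T}(d)=\widehat0$, and let $\underline\forall(v,d)=\widehat0$ if $v$ is not the value of a quoted variable.

**Proposition 1.** *The assignment model satisfies $\mathrm{Ax}_V$. An $S_b$-formula holds of $\bar d$ in it if and only if the formula holds of $\rho\bar d$ in $\mathcal B$. The model is finite if $B$ and $V$ are finite.*

*Proof.* See Appendix A. ∎

**Example 1.** Take $B=\{0,1\}$ and $|V|=1$, and let $\mathit{alive}$ hold everywhere in $\mathcal B$. The assignment model has 16 elements. The first component of $\underline\neg\,\underline{\mathit{alive}}(\underline{\mathit{Juliet}})$ is constantly $1$. So Romeo believes that Juliet is not alive, although she is alive.

### 5.2 The Original Finite Theory

For finite $V$, let $H_C^{\mathit{fin}}$ be the finite theory that Coumes et al. (2025, Section 7) associate with $H$. It has a congruence $=$ and a predicate $\mathit{Term}$, which holds of all ground terms and of every $\mathbb Q(y)$. Among its axioms are

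$$E(\mathbb Q(t))=t,\qquad\mathit{Sub}(\underline x,\underline x,t)=t,\qquad\mathit{Sub}(\mathbb Q(s),\underline x,t)=\mathbb Q(s),$$

where the last two assume that $\mathit{Term}$ holds of $s$ and $t$. These are their A22, A29 and A34. Their finite counterparts of A3 and A11 apply to every argument that satisfies $\mathit{Term}$.

**Proposition 2.** *Let $V$ be finite and $x\in V$.*

1. *The theory $H_C^{\mathit{fin}}$ has no finite model, whatever $H$ is.*
2. *It entails the following sentence, which $\mathrm{Ax}_V$ does not entail:*
$$\theta:=\forall c.\ \big(\mathit{ist}(c,\underline\forall(\underline x,\underline x))\to\forall y.\ \mathit{ist}(c,\mathbb Q(y))\big).$$

*Proof.* (1) Put $q_0=\underline x$ and $q_{n+1}=\mathbb Q(q_n)$. In a finite model, $q_m=q_n$ for some $m<n$. Applying $E$ to both sides $m$ times gives $\underline x=\mathbb Q(s)$ for a ground term $s$. Every ground term $t$ then satisfies

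$$t=\mathit{Sub}(\underline x,\underline x,t)=\mathit{Sub}(\mathbb Q(s),\underline x,t)=\mathbb Q(s)=\underline x.$$

For $t=\underline\neg\,\underline x$, this contradicts the counterpart of A3.

(2) The sentence $\theta$ follows from the counterpart of A11 and the equation $\mathit{Sub}(\underline x,\underline x,\mathbb Q(y))=\mathbb Q(y)$. In an assignment model, we have $\rho(\underline\forall(\underline x,\underline x))=1$ and $\rho(\mathbb Q(\widehat0))=0$, so $\theta$ is false. ∎

With the printed range of A11, the published equisatisfiability statement thus fails for $H=\{\neg\theta\}$. Its proof sets A11 aside, and the counterpart of A11 has a wider range than A11 itself. We do not use that statement, and our construction tracks the range of each schema separately.

## 6 Finite Axiomatization and Theorem Provers

Let $W=\{x_1,\dots,x_k\}$, with $k\geq1$, be the set of quotable variables that the user's theory may mention. If $V$ is finite, we take $W=V$. If $V$ is infinite, $k$ is arbitrary. In both cases $S_W$ is finite and $\mathrm{Ax}_W\subseteq\mathrm{Ax}_V$.

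**Definition 3.** Let $G$ be a theory over $S_W$ and some auxiliary symbols.

- $G$ is *exact* if the models of $G$ and the models of $\mathrm{Ax}_V$ have the same $S_W$-reducts.
- $G$ is *faithful* if $G$ and $\mathrm{Ax}_V$ entail the same equality-free $S_W$-sentences.

Every exact theory is faithful. By compactness, a faithful theory makes $H\cup G$ and $H\cup\mathrm{Ax}_V$ equisatisfiable for every equality-free $H$ over $S_W$.

### 6.1 Utility Predicates

We use three binary predicates $\mathit{Le}$, $\mathit{Ne}$ and $\mathit{Ev}$. For each of the four quotation sets $K$, we also use a unary predicate $\mathit{In}_K$ and a predicate $\mathit{Sub}_K$ of arity four.

**Variables.** The atom $\mathit{Ne}(v,w)$ says that $v$ and $w$ are the values of two different quoted variables. It does not say that the values are different, since Qiana does not require this.

Listing all such pairs would take quadratic space. Instead, we represent each initial segment of the list of variables by a marker $u$, and we read $\mathit{Le}(w,u)$ as membership of $w$ in that segment. We abbreviate

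$$
\begin{aligned}
\mathit{Var}(v)&:=\mathit{Le}(v,v),\\
\mathit{Step}(u,v,u')&:=\mathit{Var}(v)\land\mathit{Var}(u')\land\mathit{Le}(v,u')\\
&\qquad\land\forall w.\ \big(\mathit{Le}(w,u)\to\mathit{Le}(w,u')\land\mathit{Ne}(w,v)\land\mathit{Ne}(v,w)\big).
\end{aligned}
$$

With $u_1$ standing for $\underline{x_1}$, the axioms are

$$
\begin{aligned}
&\exists u_2,\dots,u_k.\ \Big(\mathit{Var}(\underline{x_1})\land\bigwedge_{i=2}^k\mathit{Step}(u_{i-1},\underline{x_i},u_i)\Big)&&\text{(U1)}\\
&\mathit{Var}(u)\to\exists v,u'.\ \mathit{Step}(u,v,u')&&\text{(U2)}
\end{aligned}
$$

**Range:** U2 is included only if $V$ is infinite.

**Quotations and substitution.** The atom $\mathit{In}_K(t)$ says that $t$ is the value of a quotation in $K$. The atom $\mathit{Sub}_K(v,d,t,t')$ says that, for some such quotation, substituting $\mathbb Q(d)$ for a variable with value $v$ gives the value $t'$. Each production of Definition 1 contributes axioms according to its shape.

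(U3) For $K::=\underline x$:
$$
\begin{aligned}
&\mathit{Var}(v)\to\mathit{In}_K(v)\\
&\mathit{Var}(v)\to\mathit{Sub}_K(v,d,v,\mathbb Q(d))\\
&\mathit{Ne}(v,w)\to\mathit{Sub}_K(v,d,w,w)
\end{aligned}
$$

(U4) For $K::=g(K_1,\dots,K_n)$, with $g$ a constructor and $n\geq0$:
$$
\begin{aligned}
&\textstyle\bigwedge_i\mathit{In}_{K_i}(t_i)\to\mathit{In}_K(g(\bar t))\\
&\textstyle\mathit{Var}(v)\land\bigwedge_i\mathit{Sub}_{K_i}(v,d,t_i,t_i')\to\mathit{Sub}_K(v,d,g(\bar t),g(\bar t'))
\end{aligned}
$$

(U5) For $K::=\underline\forall(\underline x,K)$:
$$
\begin{aligned}
&\mathit{Var}(v)\land\mathit{In}_K(t)\to\mathit{In}_K(\underline\forall(v,t))\\
&\mathit{Var}(v)\land\mathit{In}_K(t)\to\mathit{Sub}_K(v,d,\underline\forall(v,t),\underline\forall(v,t))\\
&\mathit{Ne}(v,w)\land\mathit{Sub}_K(v,d,t,t')\to\mathit{Sub}_K(v,d,\underline\forall(w,t),\underline\forall(w,t'))
\end{aligned}
$$

(U6) For $K::=\mathbb Q(K')$:
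$$
\begin{aligned}
&\mathit{In}_{K'}(t)\to\mathit{In}_K(\mathbb Q(t))\\
&\mathit{Var}(v)\land\mathit{In}_{K'}(t)\to\mathit{Sub}_K(v,d,\mathbb Q(t),\mathbb Q(t))
\end{aligned}
$$

(U7) For $K::=\mathbb Q(y)$: the two axioms of U6 without the premise $\mathit{In}_{K'}(t)$.

Here $v$ and $w$ are ordinary variables, so U3–U7 do not depend on $V$ or $W$.

**Evaluation.** The predicate $\mathit{Ev}$ relates an evaluable term to its unquotation:

$$
\mathit{Ev}(\mathbb Q(y),y),\qquad\textstyle\bigwedge_i\mathit{Ev}(t_i,y_i)\to\mathit{Ev}(\underline f(\bar t),f(\bar y))\qquad\text{(U8)}
$$

**Range:** $f\in F_b$.

We call U1–U8 the *utility axioms*.

### 6.2 Finite Counterparts of the Schemas

We write $\mathit{In}$ and $\mathit{Sub}$ without an index when $K=\mathcal Q_v$.

$$
\begin{aligned}
&\textstyle\bigwedge_i\mathit{Ev}(t_i,y_i)\to\big(\mathbb T(\underline p(\bar t))\leftrightarrow p(\bar y)\big)&&\text{(F1)}\\
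&\mathit{In}(s)\land\mathit{In}(t)\to\big(\mathbb T(s\mathbin{\underline\land}t)\leftrightarrow(\mathbb T(s)\land\mathbb T(t))\big)&&\text{(F2)}\\
&\mathit{In}(t)\to\big(\mathbb T(\underline\neg t)\leftrightarrow\neg\mathbb T(t)\big)&&\text{(F3)}\\
&\mathit{Sub}(v,d,t,t')\land\mathbb T(\underline\forall(v,t))\to\mathbb T(t')&&\text{(F4)}\\
&\mathit{Var}(v)\land\mathit{In}(t)\land\neg\mathbb T(\underline\forall(v,t))\to\exists d.\ \forall t'.\ \big(\mathit{Sub}(v,d,t,t')\to\neg\mathbb T(t')\big)&&\text{(F5)}\\
&\mathit{Sub}_{\underline{\mathcal L}}(v,d,t,t')\land\mathit{ist}(c,\underline\forall(v,t))\to\mathit{ist}(c,t')&&\text{(F6)}
\end{aligned}
$$

**Range:** $p\in P_b$.

Axiom F5 asks for one element $d$ that falsifies *every* possible result of the substitution. This is why we need no axiom saying that $\mathit{Sub}$ is a function. Lemma 1 guarantees that every model of Qiana can meet this demand.

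**Definition 4.** The theory $\mathrm{Fin}$ consists of A5–A10, the utility axioms, and F1–F6.

### 6.3 Correctness

**Theorem 1.** *Let $S_b$ be finite, let $V$ be nonempty and at most countable, and let $W$ be as above. Then $\mathrm{Fin}$ is exact: an $S_W$-structure, finite or infinite, expands to a model of $\mathrm{Ax}_V$ if and only if it expands to a model of $\mathrm{Fin}$.*

*Moreover, $\mathrm{Fin}$ is equality-free and has size $O(\|S_W\|)$. Its only auxiliary symbols are eleven predicates of arity at most four.*

*Proof.* The two directions of exactness are Propositions 3 and 4 in Appendix B.

For the size, U1 contributes $O(k)$. A constructor of arity $n$ occurs in at most three productions, and each of these contributes $O(n+1)$ to U4. A base symbol of arity $n$ contributes $O(n+1)$ to U8 or F1. The remaining axioms have constant total size. ∎

Exactness is a statement about structures, so it carries over to user theories with built-in identity.

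**Corollary 1.** *Let $H$ be a theory and $\varphi$ a sentence over $S_W$, with or without identity. Then $H\cup\mathrm{Ax}_V\models\varphi$ if and only if $H\cup\mathrm{Fin}\models\varphi$. The two theories have models of the same cardinalities.*

*Proof.* The truth of $H$ and of $\varphi$, as well as the cardinality of a model, depend only on the $S_W$-reduct. ∎

### 6.4 Using the Axiomatization in Provers and Model Finders

Let $H$ be finite. By Corollary 1, an exhaustive search for finite models of $H\cup\mathrm{Fin}\cup\{\neg\varphi\}$ succeeds exactly when Qiana has a finite countermodel. A proposed model can also be checked efficiently against the infinitely many axioms.

**Corollary 2.** *For fixed finite $S_b$ and $V$, one can decide in polynomial time whether a finite $S_V$-structure satisfies $\mathrm{Ax}_V$.*

*Proof.* See the end of Appendix B. ∎

For infinite $V$, Corollary 1 reduces an entailment question to a single call to a theorem prover. One might hope to obtain the same effect by computing a large enough finite $V$ from the input. This is impossible. Write $\mathrm{Ax}_n$ and $\mathrm{Ax}_\infty$ for the axioms with $n$ and with infinitely many quoted variables.

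**Theorem 2.** *There is a finite base signature for which no computable function $\beta$, with positive integer values, has the following property: for every finite theory $H$ without quoted variables, if $H\cup\mathrm{Ax}_\infty$ is incoherent, then so is $H\cup\mathrm{Ax}_{\beta(H)}$.*

*Proof.* See Appendix C. ∎

## 7 A Single Unary Predicate

We now merge the eleven predicates into one, using the function symbols of Qiana to form tuples.

**Theorem 3.** *Let $S_b$, $V$ and $W$ be as in Theorem 1.*

1. *There is a faithful equality-free theory of size $O(\|S_W\|)$ whose only auxiliary symbol is a unary predicate.*
2. *Let $\approx$ be a binary predicate in $P_b$. There is an equality-free theory of size $O(\|S_W\|)$, again with a single auxiliary unary predicate, that is exact on the structures in which $\approx$ denotes identity.*

*Proof.* Let $\pi(s,t)$ be an $S_W$-term in two variables, of constant size. Write $\langle t_1,\dots,t_8\rangle$ for $\pi(t_1,\pi(t_2,\dots,\pi(t_7,t_8)\dots))$. Put $o_0=\underline{x_1}$ and $o_1=\underline\neg\,\underline{x_1}$.

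Give each auxiliary predicate $R$ its own tag $\bar o_R\in\{o_0,o_1\}^4$. Let $U$ be a fresh unary predicate. Obtain $\mathrm{Fin}^\pi$ from $\mathrm{Fin}$ by replacing each atom $R(\bar t)$ with

$$U(\langle\bar o_R,\bar t,o_0,\dots,o_0\rangle),$$

where the tuple is padded to length eight. This multiplies the size by at most a constant. We use two facts.

(a) *The $S_W$-reduct of every model of $\mathrm{Fin}^\pi$ expands to a model of $\mathrm{Ax}_V$.* Define each $R$ by the atom that replaced it. This gives a model of $\mathrm{Fin}$, to which Theorem 1 applies.

(b) *Every model of $\mathrm{Ax}_V$ in which $\pi$ is injective on pairs expands to a model of $\mathrm{Fin}^\pi$.* First expand it to a model of $\mathrm{Fin}$. By A3, $o_0$ and $o_1$ have different values. So the value of $\langle\bar o_R,\bar d,o_0,\dots,o_0\rangle$ determines both $R$ and $\bar d$. Let $U$ consist of those values for which $R(\bar d)$ holds. Every replaced atom is then equivalent to its replacement.

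(1) Take $\pi(s,t)=s\mathbin{\underline\land}t$. By (a), every $S_W$-consequence of $\mathrm{Ax}_V$ follows from $\mathrm{Fin}^\pi$.

Conversely, let $M\models\mathrm{Ax}_V\cup\{\neg\varphi\}$, where $\varphi$ is an equality-free $S_W$-sentence. Let $M^*$ be the algebra of formal $S_V$-terms generated by the elements of $M$, and let $h:M^*\to M$ evaluate these terms. Interpret each predicate in $M^*$ by its inverse image under $h$.

The map $h$ is surjective, commutes with the functions, and preserves and reflects the predicates. By induction, it preserves and reflects all equality-free formulas. Hence $M^*\models\mathrm{Ax}_V\cup\{\neg\varphi\}$. Since $\underline\land$ is injective in $M^*$, (b) gives $\mathrm{Fin}^\pi\not\models\varphi$.

(2) Here the domain must be kept, so we find a pairing function inside the given model. Put

$$\sigma(s,t)=\underline\approx(\underline{x_1},\mathbb Q(s))\mathbin{\underline\lor}\underline\approx(\underline{x_1},\mathbb Q(t)),\qquad\pi(s,t)=\sigma(\sigma(s,s),\sigma(s,t)).$$

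Consider a model of $\mathrm{Ax}_V$ in which $\approx$ is identity. For elements $a,b,d$, axioms A1–A3 show that $\mathbb T(\sigma(a,b)[x_1/d])$ holds exactly when $d\in\{a,b\}$. By Lemma 1, the value of $\sigma(a,b)$ determines the set $\{a,b\}$.

The value of $\pi(a,b)$ therefore determines the set $\{[\![\sigma(a,a)]\!],[\![\sigma(a,b)]\!]\}$. This set in turn determines $\{\{a\},\{a,b\}\}$, and hence the ordered pair $(a,b)$. So $\pi$ is injective, and (a) and (b) give the claim. ∎

## 8 Lower Bounds

**Theorem 4.** *Let $S_b$, $V$ and $W$ be as in Theorem 1, and let $G$ be a finite theory.*

1. *If $G$ is faithful, it contains every base symbol and every $\underline x$ with $x\in W$. Hence it has size $\Omega(\|S_W\|)$.*
2. *If all auxiliary symbols of $G$ are nullary, then $G$ is not faithful.*
3. *If all auxiliary symbols of $G$ are nullary symbols or unary predicates, then $G$ is not exact, even on finite structures.*

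*Proof.* See Appendix D. ∎

Together with Theorem 3, this determines which vocabularies allow a faithful finite axiomatization.

**Corollary 3.** *A set of auxiliary symbols admits a faithful finite theory if and only if it contains a symbol of positive arity.*

*Proof.* Necessity is Theorem 4(2). For sufficiency, start from Theorem 3(1). Replace $U(t)$ by $R(t,\dots,t)$ if the available symbol is a predicate $R$, and by $\mathbb T(u(t,\dots,t))$ if it is a function $u$. Every subset of the domain can be represented in either way. For a function, this uses the fact that $\mathbb T$ takes both truth values, by A3. ∎

## 9 Additional Remarks

### 9.1 Other Ranges for the Schemas

Exactness and linear size also hold for the following variants of Qiana. The proof in Appendix B applies with only the indicated changes.

- To let A11 range over $\mathcal Q_v$, use $\mathit{Sub}_{\mathcal Q_v}$ in F6.
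- To allow parameters in the well-formed quotations of A11, add the production $\underline{\mathcal T}::=\mathbb Q(y)$ and its axioms U7.
- To include $p=\mathbb T$ in A1, include it in F1.
- To let a quoted variable in A1 denote itself, as in axiom A28 of the original finite theory, make $\underline x$ evaluable with $\mu^{-1}(\underline x)=\underline x$. Then add $\mathit{Var}(v)\to\mathit{Ev}(v,v)$ to U8.

### 9.2 Finite Models and Infinitely Many Variables

Suppose that two different quoted variables $\underline x$ and $\underline z$ have the same value in a model of Qiana. Apply Lemma 1 to $\underline p(\dots,\underline x,\dots)$ and $\underline p(\dots,\underline z,\dots)$, with terms $\mathbb Q(d_i)$ in the other positions. It shows that $p$ does not depend on the displayed argument.

For infinite $V$, all base predicates are therefore constant in every finite model. The search for finite models is mainly useful for finite $V$, where Proposition 1 provides nontrivial ones.

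## 10 Conclusion

Over a finite base signature, the schemas of Qiana can be replaced by a finite theory of optimal linear size without gaining or losing any model. This also holds for an infinite supply of quoted variables, when models are compared on finitely many of them. For equality-free entailment, one auxiliary unary predicate suffices, and some auxiliary symbol is necessary.

An exact axiomatization by auxiliary predicates needs arity at least two, and arity four is enough. We leave the least possible arity open. We have not measured the performance of the new axioms in provers.

## A Proof for the Assignment Model

We prove Proposition 1. The claim on finiteness is clear. The map $\rho$ is surjective, commutes with the base functions, and preserves and reflects the base predicates. The claim on $S_b$-formulas follows by induction.

For $A\in\mathcal Q_v[D]$, $x\in V$, $d\in D$ and $s\in B^V$, we have

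$$[\![A[x/d]]\!](s)=[\![A]\!](s[x\mapsto\rho(d)]).\tag{$*$}$$

This is an induction on $A$:

- For quoted variables, it follows from the definitions.
- A term $\mathbb Q(t)$ is unchanged and denotes a constant function.
- The constructors act pointwise in $s$.
- A term $\underline\forall(\underline x,A')$ is unchanged, and its value does not depend on $s(x)$.
- For $\underline\forall(\underline z,A')$ with $z\neq x$, the updates of $s$ at $x$ and at $z$ commute.

We now check the axioms.

*A1.* By induction, an evaluable term $t$ denotes the constant function $\widehat b$ with $b=\rho([\![\mu^{-1}(t)]\!])$. So both sides of A1 apply $p^{\mathcal B}$ to the same tuple.

*A2 and A3.* These follow from the second components of $\underline\land$ and $\underline\neg$.

*A4.* The left side says that $[\![A]\!]^2(s_0[x\mapsto b])=1$ for all $b\in B$. By $(*)$ and the surjectivity of $\rho$, so does the right side.

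*A5–A10.* Put $\nu(d)=[\rho(d)=1]$. Then $\mathit{ist}(c,d)$ holds exactly when $\nu(d)=1$. The map $\nu$ turns $\underline\land$ and $\underline\neg$ into Boolean conjunction and negation. Each of these axioms thus becomes a propositional tautology.

*A11.* By induction on $A\in\underline{\mathcal L}$, the first component of $[\![A]\!]$ is constant, with value $0$ or $1$. The first component of $\underline\forall(\underline x,A)$ is then the same constant. By $(*)$, so is the first component of $A[x/d]$. ∎

## B Proof of the Finite Axiomatization

### B.1 The Canonical Expansion

Let $M$ be any $S_V$-structure with domain $D$. Write $e_i=[\![\underline{x_i}]\!]$, and let $X$ be the set of these values. For $a\in X$, let $r(a)$ be the least $i$ with $e_i=a$. The *canonical expansion* $M^+$ interprets the auxiliary predicates as follows.

- $\mathit{Le}(a,b)$ holds if $a,b\in X$ and $r(a)\leq r(b)$. Thus $\mathit{Var}$ defines $X$.
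- $\mathit{Ne}$ consists of the pairs $(e_i,e_j)$ with $i\neq j$.
- $\mathit{In}_K$ consists of the values $[\![A]\!]$ with $A\in K[D]$.
- $\mathit{Sub}_K$ consists of the tuples $([\![\underline x]\!],d,[\![A]\!],[\![A[x/d]]\!])$ with $x\in V$, $d\in D$ and $A\in K[D]$.
- $\mathit{Ev}$ consists of the pairs $([\![t]\!],[\![\mu^{-1}(t)]\!])$, where $t$ is an evaluable term whose parameters have been replaced by elements of $D$.

Several quoted variables may have the same value. The next lemma shows that we can choose freely among them.

**Lemma 2.** *Let $x\in V$ and $v=[\![\underline x]\!]$. The following hold in $M^+$.*

1. *If $\mathit{Ne}(v,w)$, then $w=[\![\underline z]\!]$ for some $z\neq x$.*
2. *If $\mathit{Sub}_K(v,d,t,t')$, then $t=[\![A]\!]$ and $t'=[\![A[x/d]]\!]$ for some $A\in K[D]$.*

*Proof.* By definition, each statement holds with some variable $x'$ of value $v$ in place of $x$. Let $\tau$ be the permutation of $V$ that exchanges $x$ and $x'$. It preserves the values of quoted variables.

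For (1), if $z'\neq x'$ has value $w$, then $z=\tau(z')$ differs from $x$ and has value $w$.

For (2), let $A'$ be the expression that witnesses the statement for $x'$. Let $\tau$ act on expressions by renaming every occurrence of a quoted variable, including those in binders and under $\mathbb Q$. Elements of $D$ are left alone. This action preserves $K[D]$ and preserves values. Moreover, $\tau(A'[x'/d])=\tau(A')[x/d]$. So $A=\tau(A')$ works. ∎

**Lemma 3.** *For every $S_V$-structure $M$, the expansion $M^+$ satisfies the utility axioms.*

*Proof.* *U1 and U2.* Let $u_i$ be the element of $\{e_1,\dots,e_i\}$ on which $r$ is largest. Since $r(u_i)\leq i$, we have

$$\mathit{Le}(w,u_i)\iff w\in\{e_1,\dots,e_i\}.$$

Hence $\mathit{Step}(u_{i-1},e_i,u_i)$ holds for every index $i\geq2$. As $u_1=e_1$, this proves U1. Every $a\in X$ equals $u_i$ for $i=r(a)$. If $V$ is infinite, then $\mathit{Step}(a,e_{i+1},u_{i+1})$ holds, which proves U2.

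*U3–U7.* For an axiom with conclusion $\mathit{In}_K$, choose expressions that witness the premises and apply the production to them.

For an axiom with conclusion $\mathit{Sub}_K(v,\dots)$, the premises imply $v\in X$. Fix one variable $x$ of value $v$. By Lemma 2(2), all $\mathit{Sub}$-premises have witnesses for this same $x$. By Lemma 2(1), a premise $\mathit{Ne}(v,w)$ gives a variable $z\neq x$ of value $w$. Let $A,A_1,\dots,A_n$ denote the expressions that witness the premises. The conclusions are then witnessed by $x$ and the following expressions:

- in U3, by $\underline x$ and $\underline z$, respectively;
- in U4, by $g(A_1,\dots,A_n)$;
- in U5, by $\underline\forall(\underline x,A)$ and $\underline\forall(\underline z,A)$, respectively;
- in U6, by $\mathbb Q(A)$;
- in U7, by $\mathbb Q(t)$, with the element $t\in D$ in place of the parameter.

In each case, the definition of substitution gives the required fourth argument.

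*U8.* This is the recursive definition of $\mu^{-1}$. ∎

**Lemma 4.** *Let $N$ satisfy the utility axioms. Its $S_W$-reduct has an expansion $M$ to $S_V$ such that each of the relations $\mathit{Var}$, $\mathit{Ne}$, $\mathit{In}_K$, $\mathit{Sub}_K$ and $\mathit{Ev}$ of $M^+$ is included in the corresponding relation of $N$.*

*Proof.* For $i\leq k$, let $e_i$ be the value of $\underline{x_i}$ in $N$. Put $u_1=e_1$, and take witnesses $u_2,\dots,u_k$ for U1. If $V$ is infinite, apply U2 repeatedly, starting from $u_k$, to choose $e_i$ and $u_i$ for all $i>k$. In both cases, $N$ satisfies $\mathit{Var}(e_1)$, and it satisfies $\mathit{Step}(u_{i-1},e_i,u_i)$ for every index $i\geq2$. Let $M$ interpret $\underline{x_i}$ as $e_i$.

By induction on $i$, $N$ satisfies $\mathit{Le}(e_j,u_i)$ for all $j\leq i$. The definition of $\mathit{Step}$ then gives $\mathit{Var}(e_i)$ for all $i$, and $\mathit{Ne}(e_i,e_j)$ for all $i\neq j$.

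Now fix $x\in V$ and $d\in D$. We claim that for all $K$ and all $A\in K[D]$, the structure $N$ satisfies

$$\mathit{In}_K([\![A]\!])\qquad\text{and}\qquad\mathit{Sub}_K([\![\underline x]\!],d,[\![A]\!],[\![A[x/d]]\!]).$$

We argue by induction on the derivation of $A$ in the grammar. If $A$ is $\underline z$ or $\underline\forall(\underline z,A')$, use U3 or U5, respectively. Their first axiom gives the claim on $\mathit{In}_K$. The claim on $\mathit{Sub}_K$ follows from their second axiom if $z=x$, and from their third axiom if $z\neq x$. If $A$ starts with a constructor, use U4. If it starts with $\mathbb Q$, use U6 or U7.

The inclusion for $\mathit{Ev}$ follows from U8 by induction on evaluable terms. ∎

### B.2 The Two Directions

**Proposition 3.** *If $N\models\mathrm{Fin}$, then the $S_W$-reduct of $N$ expands to a model of $\mathrm{Ax}_V$.*

*Proof.* Take $M$ from Lemma 4. It satisfies A5–A10, since these belong to $\mathrm{Fin}$.

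Consider an instance of A1, A2 or A3, with values for its parameters. By Lemma 4, the corresponding premise of F1, F2 or F3 holds in $N$. So the instance holds in $M$.

For A4, let $A\in\mathcal Q_v[D]$ and $x\in V$, and put $v=[\![\underline x]\!]$ and $t=[\![A]\!]$. By Lemma 4, $N$ satisfies $\mathit{Var}(v)$ and $\mathit{In}(t)$, and it satisfies $\mathit{Sub}(v,d,t,[\![A[x/d]]\!])$ for every $d$. If $\mathbb T(\underline\forall(v,t))$ holds, F4 gives $\mathbb T(A[x/d])$ for every $d$. If it fails, take $d$ from F5 and instantiate $t'$ by $[\![A[x/d]]\!]$. This gives $\neg\mathbb T(A[x/d])$.

For A11, let $A\in\underline{\mathcal L}$. By Lemma 4, $N$ satisfies $\mathit{Sub}_{\underline{\mathcal L}}([\![\underline x]\!],d,[\![A]\!],[\![A[x/d]]\!])$ for every $d$. Now apply F6. ∎

**Proposition 4.** *If $M\models\mathrm{Ax}_V$, then $M^+\models\mathrm{Fin}$.*

*Proof.* Axioms A5–A10 hold by assumption, and the utility axioms hold by Lemma 3.

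For F1, F2 and F3, choose expressions that witness the premises and apply A1, A2 and A3 to them. For F4 and F6, the $\mathit{Sub}$-premise is witnessed by a variable $x$ and an expression $A$. This expression lies in $\mathcal Q_v[D]$ for F4, and in $\underline{\mathcal L}$ for F6. Apply A4 or A11 to $x$ and $A$.

It remains to check F5. Assume its premise. Choose $x\in V$ of value $v$ and $A\in\mathcal Q_v[D]$ of value $t$. By A4, there is a $d$ with $\neg\mathbb T(A[x/d])$.

Let $t'$ be any element with $\mathit{Sub}(v,d,t,t')$. By Lemma 2(2), there is an expression $B\in\mathcal Q_v[D]$ with $[\![B]\!]=t$ and $[\![B[x/d]]\!]=t'$. Since $A$ and $B$ have the same value, Lemma 1 gives $\neg\mathbb T(B[x/d])$. That is, $\neg\mathbb T(t')$ holds. ∎

This completes the proof of Theorem 1.

*Proof of Corollary 2.* Here $W=V$. Given $M$, compute the canonical relations $\mathit{Le}$ and $\mathit{Ne}$. Then compute the least relations $\mathit{In}_K$, $\mathit{Sub}_K$ and $\mathit{Ev}$ closed under the Horn clauses U3–U8. The clauses are fixed, so this takes polynomial time.

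These relations are included in the canonical ones by Lemma 3, and they include the canonical ones by Lemma 4. So we have computed $M^+$. By Propositions 3 and 4, $M\models\mathrm{Ax}_V$ if and only if $M^+\models\mathrm{Fin}$. A fixed finite theory can be evaluated in polynomial time. ∎

## C Proof that the Number of Variables Has No Computable Bound

We prove Theorem 2. The base signature consists of $\mathit{ist}$, a binary predicate $\approx$, and the function symbols of arithmetic. Let $\mathrm{RA}$ be Robinson arithmetic, written with $\approx$ for equality. It includes the axioms that make $\approx$ a congruence for the arithmetic symbols. We write $z\leq y$ for $\exists u.\ u+z\approx y$, and $\overline m$ for the numeral of $m$.

We use two standard facts (Hájek and Pudlák 1993, Section I.1). First, $\mathrm{RA}$ proves every true arithmetic sentence whose quantifiers are bounded. Second, for each $m$ it proves $z\leq\overline m\to\bigvee_{i\leq m}z\approx\overline i$.

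From a Turing machine $e$, one can compute a formula $\mathit{Halt}_e(y)$ with bounded quantifiers such that $e$ halts on the empty input exactly when $\mathbb N\models\exists y.\ \mathit{Halt}_e(y)$. Put

$$\mathit{isVar}(z):=\mathbb T\big(\underline\forall(z,\underline\neg(\mathbb Q(z)\mathbin{\underline\land}\underline\neg\mathbb Q(z)))\big).$$

Let $H_e$ consist of $\mathrm{RA}$ and the two axioms

$$
\begin{aligned}
&\mathit{isVar}(z)\land\mathit{isVar}(z')\land z\approx z'\to\mathbb T\big(\underline\forall(z,\underline\forall(z',\underline\approx(z,z')))\big)&&\text{(i)}\\
&\mathit{isVar}(z)\land\mathit{Halt}_e(y)\to z\leq y.&&\text{(ii)}
\end{aligned}
$$

This theory is finite and contains no quoted variable.

**Claim 1.** *If $e$ halts, then $H_e\cup\mathrm{Ax}_\infty$ is incoherent.*

Suppose that it has a model. By A2–A4, every quoted variable satisfies $\mathit{isVar}$. For two different quoted variables, A4 and A1 turn the conclusion of (i) into $\forall a,b.\ a\approx b$, which $\mathrm{RA}$ refutes. So the values of the quoted variables are pairwise inequivalent under $\approx$.

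Choose $m$ with $\mathbb N\models\mathit{Halt}_e(m)$. By (ii) and the two facts above, each of these infinitely many values is equivalent to one of $\overline0,\dots,\overline m$. This is a contradiction.

**Claim 2.** *If no $m<n$ satisfies $\mathit{Halt}_e$ in $\mathbb N$, then $H_e\cup\mathrm{Ax}_n$ is coherent.*

Take the assignment model over $\mathbb N$, with $\mathit{ist}$ as in Section 5.1, $V=\{x_1,\dots,x_n\}$ and $s_0(x_i)=i$. By Proposition 1, it satisfies $\mathrm{RA}$ and $\mathrm{Ax}_n$. Only the values of quoted variables satisfy $\mathit{isVar}$, since $\underline\forall(z,\cdot)$ returns $\widehat0$ for every other $z$.

We have $\rho(\underline{x_i})=i$. So the premise of (i) forces $z$ and $z'$ to be the value of the same quoted variable, and the conclusion is then true. Axiom (ii) holds because $\mathit{Halt}_e(y)$ implies $\rho(y)\geq n$.

Now suppose that $\beta$ exists. Given $e$, compute $n=\beta(H_e)$. If $e$ halts, then $H_e\cup\mathrm{Ax}_n$ is incoherent by Claim 1. By Claim 2, some $m<n$ then satisfies $\mathit{Halt}_e$. Testing these finitely many numbers would decide the halting problem. ∎

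## D Proof of the Lower Bounds

### D.1 Size

We prove Theorem 4(1). Let $G$ be faithful. By Proposition 1, $\mathrm{Ax}_V$ has a model with elements $a,b,c$ such that $\mathit{ist}(c,a)$ and $\neg\mathit{ist}(c,b)$. By faithfulness, $G$ also has such a model $N$.

Suppose that some symbol does not occur in $G$. Then every reinterpretation of that symbol in $N$ gives a model of $G$, and hence of $\mathrm{Ax}_W$. We rule this out for three kinds of symbols.

- *A base predicate $p$.* Replacing it by its complement violates A1.
- *A base function $f$.* Axiom A1 gives
$$\mathbb T\big(\underline{\mathit{ist}}(\mathbb Q(c),\underline f(\mathbb Q(c),\dots,\mathbb Q(c)))\big)\leftrightarrow\mathit{ist}(c,f(c,\dots,c)).$$
The left side does not involve $f$. Setting $f(c,\dots,c)$ to $a$ or to $b$ gives the right side either truth value.
- *A quoted variable $\underline x$ with $x\in W$.* Reinterpret it as the value of $\mathbb Q(a)$. Then $A=\underline{\mathit{ist}}(\mathbb Q(c),\underline x)$ and $B=\underline{\mathit{ist}}(\mathbb Q(c),\mathbb Q(a))$ have the same value. By A1, $\mathbb T(A[x/b])$ fails and $\mathbb T(B[x/b])$ holds. This contradicts Lemma 1, applied with $W$ in place of $V$.

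So all these symbols occur in $G$. The size of $G$ is at least their number, and also at least the sum of their arities. It is therefore at least $(\|S_b\|+k)/2$. Since $\|S_W\|=2\|S_b\|+k+O(1)$, the bound follows. ∎

### D.2 Auxiliary Symbols

We show that A4 can compare two words. For $w,w'\in\{0,1\}^n$, define an $S_V$-structure $M_{w,w'}$ on the domain

$$\{0,1\}\cup\{a_0,\dots,a_{n+1}\}\cup\{b_0,\dots,b_{n+1}\}.$$

All base predicates are empty. The predicate $\mathbb T$ holds exactly of $1$, of the elements $a_{i+1}$ with $w_i=1$, and of the elements $b_{i+1}$ with $w'_i=1$, where $1\leq i\leq n$.

Put $a_i^+=a_{i+1}$ and $b_i^+=b_{i+1}$ for $i\leq n$, and $s^+=0$ for all other $s$. The functions are

$$
\underline x=a_0\ \text{ for all }x\in V,\qquad\mathbb Q(t)=b_0,\qquad\underline{\mathit{ist}}(s,t)=s^+,
$$
$$
s\mathbin{\underline\land}t=[\mathbb T(s)\land\mathbb T(t)],\qquad\underline\neg t=[\neg\mathbb T(t)],\qquad\underline\forall(s,t)=[\mathbb T(t)].
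$$

All other functions are constantly $0$.

**Lemma 5.** *If $w=w'$, then $M_{w,w'}\models\mathrm{Ax}_V$. If $w\neq w'$, then $M_{w,w'}\not\models\mathrm{Ax}_W$.*

*Proof.* Let $w=w'$. Axioms A5–A11 hold because $\mathit{ist}$ is empty, and A2 and A3 hold by definition. An evaluable term has value $b_0$ or $0$. So the argument of $\mathbb T$ in A1 has value $b_1$ or $0$, and both sides of A1 are false.

For A4, consider the equivalence relation that identifies $a_i$ with $b_i$ for each $i$. It is a congruence for all functions, and it respects $\mathbb T$ because $w=w'$. It identifies $\underline x$ with every $\mathbb Q(d)$. Hence $\mathbb T(A[x/d])$ is equivalent to $\mathbb T(A)$. By definition, so is $\mathbb T(\underline\forall(\underline x,A))$. This proves A4.

Now let $w_i\neq w'_i$. Put $A_0=\underline{x_1}$ and $A_{j+1}=\underline{\mathit{ist}}(A_j,\underline{x_1})$. Then $A_{i+1}$ has value $a_{i+1}$, and $A_{i+1}[x_1/d]$ has value $b_{i+1}$ for every $d$. The instance of A4 for $x_1$ and $A_{i+1}$ thus says that $w_i=w'_i$, and it fails. ∎

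**Lemma 6.** *No monadic second-order sentence over $S_W$, even with identity, holds in all structures $M_{w,w}$ and fails in all structures $M_{w,w'}$ with $w\neq w'$.*

*Proof.* Consider the word $0\,1\,\mathsf a\,0\,w\,\mathsf b\,0\,w'$ over the alphabet $\{0,1,\mathsf a,\mathsf b\}$. Identify its positions, from left to right, with $0,1,a_0,\dots,a_{n+1},b_0,\dots,b_{n+1}$. Under this identification:

- $\mathbb T$ is the set of positions that carry the letter $1$;
- $0$ and $1$ are the first two positions, and $a_0$ and $b_0$ carry the letters $\mathsf a$ and $\mathsf b$;
- $s^+$ is the next position, except that it is $0$ for the first two positions, for the position before $\mathsf b$, and for the last position.

So all predicates and function graphs of $M_{w,w'}$ have first-order definitions in the word. These definitions do not depend on $n$, $w$ or $w'$.

A sentence as in the statement would therefore translate into a monadic second-order sentence on words. Every such sentence defines a regular language (Büchi 1960; Elgot 1961). We would obtain a deterministic finite automaton that, for $|w|=|w'|$, accepts $0\,1\,\mathsf a\,0\,w\,\mathsf b\,0\,w'$ exactly when $w=w'$. It must reach $2^n$ different states on the prefixes $0\,1\,\mathsf a\,0\,w$ with $|w|=n$. This is impossible for large $n$. ∎

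We can now prove Theorem 4(2) and 4(3). Let $G$ be a finite theory whose auxiliary symbols are nullary symbols or unary predicates. Take the conjunction of $G$, quantify its auxiliary constants and unary predicates existentially, and form the disjunction over the truth values of its auxiliary nullary predicates. The result is a monadic second-order sentence $\gamma$ that defines the $S_W$-reducts of the models of $G$.

If $G$ were exact on finite structures, then by Lemma 5, $\gamma$ would hold in $M_{w,w'}$ exactly when $w=w'$. This contradicts Lemma 6 and proves (3).

For (2), suppose that $G$ is faithful and that all its auxiliary symbols are nullary. Then $\gamma$ is an equality-free first-order sentence, and $G\models\gamma$. By faithfulness, $\mathrm{Ax}_V\models\gamma$, so $\gamma$ holds in every $M_{w,w}$. By faithfulness again, $G$ entails $\mathrm{Ax}_W$, and hence so does $\gamma$. Thus $\gamma$ fails in every $M_{w,w'}$ with $w\neq w'$. This again contradicts Lemma 6. ∎
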